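# Optimal Coresets for Regressions with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case size of an $\varepsilon$-coreset for generalized least squares on panel data with $d$ features and autocorrelation of order $q$. Up to constant factors, it is
$$\min\left\{\frac{qd}{\varepsilon^2},\ \frac{qd\sqrt{q+d}}{\varepsilon},\ q^2d^2\right\}.$$
The previous bound, due to Huang, Sudhir and Vishnoi, is $\tilde O(\varepsilon^{-2}\lambda^{-1}q^2d^2(q+d))$ for autocorrelation vectors of squared norm at most $1-\lambda$. Our construction does not depend on $\lambda$. Its running time is linear in the input size, plus a term independent of the numbers of individuals and time periods. In the middle regime it is smaller than what spectral sparsification of the lagged data can achieve. For the clustered version of the problem, we reduce the dependence on $\varepsilon^{-1}$, $q$, $d$ and the number of clusters. We also find the exact range of $\lambda$ in which well-conditioned data have clustered coresets of bounded size.

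## 1 Introduction

A panel dataset records $d$ features and one outcome for each of $N$ individuals in each of $T$ time periods. Errors of the same individual are usually correlated over time. The generalized least-squares estimator (GLSE) accounts for this by fitting an autocorrelation vector $\rho\in\mathbb R^q$ together with the regression vector $\beta\in\mathbb R^d$. Its objective is a non-convex function of $(\beta,\rho)$ with $NT$ terms.

A coreset is a small weighted set of these terms that approximates the objective for all parameters. Huang, Sudhir and Vishnoi [13] introduced coresets for this setting. For $\|\rho\|_2^2\le1-\lambda$ and failure probability $\delta$, their Theorem 4.1 gives size
$$O\left(\varepsilon^{-2}\lambda^{-1}qd\left(\max\{q^2d,qd^2\}\log\tfrac d\lambda+\log\tfrac1\delta\right)\right)$$
in time $O(NTq+NTd^2)$.

General tools already do better. If each observation is stacked with its $q$ predecessors, GLSE becomes a least-squares objective in dimension $D=(q+1)(d+1)$. Spectral sparsification [3] then gives size $O(qd/\varepsilon^2)$, and Carathéodory's theorem gives $O(q^2d^2)$. These tools preserve the objective in all directions of $\mathbb R^D$, although the model has only $q+d$ parameters. This leads to our question: *how many individual-time pairs does a coreset for GLSE actually need?*

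**Our contributions.** Write
$$F(q,d,\varepsilon):=\min\left\{\varepsilon^{-2}qd,\ \varepsilon^{-1}qd\sqrt{q+d},\ q^2d^2\right\}.$$

1. With constant success probability, we construct coresets for GLSE of size $O(F(q,d,\varepsilon))$ in time $O(NTd)+\operatorname{poly}(q,d,1/\varepsilon)$. They are valid for all $\|\rho\|_2<1$ (Theorem 4.1).
2. We prove a matching lower bound for all $q,d\ge1$, every fixed $\lambda\in(0,1)$, and all $\varepsilon$ below a constant (Theorem 4.2).
3. For the version with $k$ clusters, GLSE$_k$, we obtain size $\tilde O(\varepsilon^{-3}\mu^{-1}Mk\,q^2d(q+d))$ on $M$-bounded data (Theorem 5.2). Here $\mu$ bounds the eigenvalues of the inverse covariance matrix from below. The size stated in [13, Theorem 5.2] is $\tilde O(\varepsilon^{-4}\lambda^{-2}Mk^2q^5d^4(q+d)^2)$.
4. The analysis in [13] takes $\mu=\lambda$, which is not valid in general. We show that $M$-bounded data always have GLSE$_k$ coresets of size independent of $N$ and $T$ if and only if $q(1-\lambda)<1$ (Theorems 5.2 and 5.3).

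The middle term of $F$ is the main new part of the upper bound. Up to constants, it is the smallest of the three when $\sqrt{q+d}/(qd)\le\varepsilon\le1/\sqrt{q+d}$. It saves a factor of up to $\sqrt{\min\{q,d\}}$ over both other terms. For example, take $q=d$ and $\varepsilon=1/d$. The bound of [13] is $\tilde O(d^7)$, spectral sparsification needs $\Theta(d^4)$ pairs in the worst case (Remark 4.10), and the optimal size is $\Theta(d^{3.5})$.

Our construction starts from leverage scores of the stacked observations. We round the resulting inclusion probabilities jointly with the Gram–Schmidt walk [2]. With about $n$ pairs, the relative error at a fixed parameter is then subgaussian of scale $D/n$, whereas independent sampling gives scale $\sqrt{D/n}$. Passing to all parameters costs a factor $\sqrt{q+d}$, because the query directions have small covering numbers after any linear change of coordinates. For the lower bound, each individual has two nonzero observations. The weight errors form matrices whose spectral norms are detected by GLSE queries, and one family of such instances gives all three regimes.

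### 1.1 Related work

The closest work is [13], from which we take the problem, the coreset definitions, and the two-stage design for GLSE$_k$. It uses the sensitivity framework of Feldman and Langberg [12]. A follow-up [14] treats a different objective, the likelihood of autocorrelated Gaussian mixtures. We know of no earlier tight bound for GLSE.

For ordinary least squares, coresets of size $O(d/\varepsilon^2)$ [3, 4] and exact coresets of size $O(d^2)$ [17] are known. Treating the products of regression and autocorrelation coefficients as new linear coefficients goes back to Durbin [10]. Leverage scores of lagged matrices have been used for autoregression [11, 21]. The first and third terms of our upper bound are direct consequences of these ideas.

Discrepancy methods give kernel density coresets with additive error and size roughly linear in $1/\varepsilon$ [15, 19]. Bozzai and Rothvoss [5] combine the Gram–Schmidt walk with chaining for that problem, and we use the same combination to obtain relative error. Discrepancy also yields spectral sparsifiers [16, 20]. For graph Laplacians, linear dependence on $1/\varepsilon$ is known when only one fixed query must be preserved [1, 6, 16]. Our preprocessing step is a variant of standard sketching arguments [7, 8, 18].

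## 2 $\ell_2$-regression with panel data

Let $z_{it}=(x_{it},y_{it})\in\mathbb R^{d+1}$ be the observation of individual $i\in[N]$ at time $t\in[T]$, and set $z_{it}=0$ for $t\le0$. Unmarked norms are Euclidean for vectors and spectral for matrices. The parameter spaces are
$$\mathcal P=\{(\beta,\rho)\in\mathbb R^d\times\mathbb R^q:\|\rho\|<1\},\qquad \mathcal P_\lambda=\{(\beta,\rho)\in\mathcal P:\|\rho\|^2\le1-\lambda\}.$$

Define the stacked observation $m_{it}=(z_{it},z_{i,t-1},\dots,z_{i,t-q})\in\mathbb R^D$. For $a=(a_0,\dots,a_q)$ and $b\in\mathbb R^{d+1}$, let
$$f_{it}(a,b):=\Big(\sum_{j=0}^q a_j\,z_{i,t-j}^\top b\Big)^2=\langle m_{it},a\otimes b\rangle^2 .$$

**Definition 2.1 (GLSE [13]).** For $\zeta=(\beta,\rho)\in\mathcal P$, put $a=(1,-\rho)$ and $b=(-\beta,1)$. Let
$$\psi_{i1}(\zeta)=(1-\|\rho\|^2)f_{i1}(a,b),\qquad \psi_{it}(\zeta)=f_{it}(a,b)\quad(t\ge2).$$
The cost of individual $i$ is $\psi_i=\sum_t\psi_{it}$, and the objective is $\psi=\sum_i\psi_i$.

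**Definition 2.2 (GLSE$_k$ [13]).** For $\zeta=(\zeta^{(1)},\dots,\zeta^{(k)})\in\mathcal P^k$, the cost of individual $i$ is $\Psi_i(\zeta)=\min_l\psi_i(\zeta^{(l)})$, and the objective is $\Psi=\sum_i\Psi_i$.

Running times count real arithmetic operations, square roots, and uniform or Gaussian random draws.

## 3 Coreset definitions for panel data

Both definitions are those of [13]. We identify a weighted set $S\subseteq[N]\times[T]$ with its weight function $w\ge0$, extended by zero outside $S$. Its size is $|S|$, and it involves at most $(q+1)|S|$ observations.

**Definition 3.1 (Coresets for GLSE).** The weighted set is an $\varepsilon$-coreset for GLSE over $\mathcal Q\subseteq\mathcal P$ if
$$\sum_{i,t}w(i,t)\psi_{it}(\zeta)\in(1\pm\varepsilon)\psi(\zeta)\qquad\text{for all }\zeta\in\mathcal Q.$$

**Definition 3.2 (Coresets for GLSE$_k$).** It is an $\varepsilon$-coreset for GLSE$_k$ over $\mathcal Q^k$ if
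$$\Psi_S(\zeta):=\sum_i\min_{l\in[k]}\sum_t w(i,t)\psi_{it}(\zeta^{(l)})\in(1\pm\varepsilon)\Psi(\zeta)\qquad\text{for all }\zeta\in\mathcal Q^k.$$

## 4 Coresets for GLSE

Our main result consists of the following two theorems.

**Theorem 4.1 (Coresets for GLSE).** Given a panel dataset, an integer $q\ge1$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 has the following guarantee with probability at least $1-\delta$. It outputs an $\varepsilon$-coreset for GLSE over $\mathcal P$ of size
$$O\left(\min\left\{\frac{qd}{\varepsilon^2},\ \frac{qd\sqrt{q+d+\log(1/\delta)}}{\varepsilon},\ q^2d^2\right\}\right) \tag{1}$$
in time $O(NTd)+\operatorname{poly}(q,d,1/\varepsilon,1/\delta)$.

**Theorem 4.2 (Size lower bound for GLSE).** Let $q,d\ge1$, $\lambda\in(0,1)$ and $0<\varepsilon\le(1-\lambda)/51$. There is a dataset with entries in $\{0,1\}$ and $T\le q+2$ for which every $\varepsilon$-coreset for GLSE over $\mathcal P_\lambda$ has size
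$$\Omega\big(F(q,d,\varepsilon/(1-\lambda))\big).$$
This holds even if negative weights are allowed.

The hidden constants are absolute, and $F(q,d,\varepsilon/(1-\lambda))\ge(1-\lambda)^2F(q,d,\varepsilon)$. Hence the optimal size is $\Theta(F(q,d,\varepsilon))$ over $\mathcal P$, and also over $\mathcal P_\lambda$ whenever $\lambda$ is bounded away from $1$.

### 4.1 Algorithm for Theorem 4.1

The algorithm first removes the dependence on $N$ and $T$ by sampling blocks of consecutive periods. Blocks let us avoid writing down the $NT\times D$ stacked matrix. It then compresses the remaining pairs, using the following procedure in the middle regime.

> **Procedure** $\mathsf{Round}(m_1,\dots,m_n;\sigma)$, for $m_j\in\mathbb R^D$ and $\sigma\in(0,1]$.
>
> 1. Factor the matrix with rows $m_j^\top$ as $AR$, where $A$ has $r\le D$ orthonormal columns. Let $A_j\in\mathbb R^r$ be the $j$-th row of $A$, and let $\tau_j=\|A_j\|^2$.
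> 2. Set $w_j=0$ if $\tau_j=0$, and $w_j=1$ if $\tau_j\ge\sigma$.
> 3. For the other indices, let $p_j=\tau_j/\sigma$. Run the Gram–Schmidt walk (Theorem 4.4) on the matrices $A_jA_j^\top/\tau_j$, viewed as vectors, starting from $\chi_j^0=2p_j-1$. From its output $\chi$, set $w_j=(1+\chi_j)/(2p_j)$.

> **Algorithm 1: Coreset construction for GLSE.**
>
> 1. Partition $[T]$ into the *initial* interval $\{1\}$, consecutive *full* intervals of length $q$, and at most one final *short* interval. A block is a set $B=\{i\}\times[t_1,t_2]$, where $[t_1,t_2]$ is one of these intervals. Its vector is $\xi_B=(z_{i,t_1-q},\dots,z_{i,t_2})$, stored sparsely.
> 2. For each of the three block types, apply Lemma 4.7 to its vectors with error $\varepsilon/3$ and failure probability $\delta/6$. Let $w_0(i,t)$ be the weight of the block containing $(i,t)$.
> 3. Split the support of $w_0$ into the groups $t=1$ and $t\ge2$. In each group, compute weights $w_1$ for the vectors $\sqrt{w_0(i,t)}\,m_{it}$, according to the smallest term in (1):
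>    - First term: use Theorem 4.3(a) with error $\varepsilon/3$.
>    - Second term: use $\mathsf{Round}$ with $\sigma=c\varepsilon/\sqrt{q+d+\ln(16/\delta)}$, for a small absolute constant $c>0$.
>    - Third term: use Theorem 4.3(b).
> 4. Output $w=w_0w_1$.

### 4.2 Useful facts for Theorem 4.1

**Theorem 4.3 (Sparsification).** Let $m_1,\dots,m_n\in\mathbb R^D$ and $G=\sum_jm_jm_j^\top$.

(a) ([3]) For $\varepsilon\in(0,1)$, one can find in time $\operatorname{poly}(n,D,1/\varepsilon)$ weights $w\ge0$ with $O(D/\varepsilon^2)$ nonzero entries such that $(1-\varepsilon)G\preceq\sum_jw_jm_jm_j^\top\preceq(1+\varepsilon)G$.

(b) (Carathéodory; see [17]) One can find in time $n\cdot\operatorname{poly}(D)$ weights $w\ge0$ with $O(D^2)$ nonzero entries such that $\sum_jw_jm_jm_j^\top=G$.

**Theorem 4.4 (Gram–Schmidt walk [2]).** Given vectors $v_1,\dots,v_n$ of norm at most $1$ and $\chi^0\in[-1,1]^n$, a randomized polynomial-time algorithm outputs $\chi\in\{\pm1\}^n$ such that, for every vector $h$,
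$$\mathbb E\exp\Big\langle h,\sum_j(\chi_j-\chi^0_j)v_j\Big\rangle\le e^{20\|h\|^2}.$$

**Theorem 4.5 (Warren [23]).** If $L\ge p$, then $L$ polynomials of degree at most $2$ in $p$ real variables attain at most $(8eL/p)^p$ sign vectors in $\{\pm1\}^L$.

Let $\mathcal N(\mathcal V,\eta)$ be the least number of balls of radius $\eta$, centered in $\mathcal V$, that cover $\mathcal V$.

**Theorem 4.6 (Dudley's inequality [22, Theorem 8.1.6]).** Let $\mathcal V$ be a subset of the Euclidean unit ball. Let $(X_v)_{v\in\mathcal V}$ be a process with continuous paths such that $\mathbb Ee^{\theta(X_v-X_{v'})}\le e^{\theta^2K^2\|v-v'\|^2}$ for all $\theta\in\mathbb R$ and $v,v'\in\mathcal V$. For $h\ge0$, with probability at least $1-2e^{-h^2}$,
$$\sup_{v,v'}|X_v-X_{v'}|\le O(K)\left(\int_0^2\sqrt{\ln\mathcal N(\mathcal V,\eta)}\,d\eta+h\right).$$

### 4.3 Proof of Theorem 4.1

The proof rests on three lemmas, which we establish in Sections 4.4–4.6.

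**Lemma 4.7 (Linear-time reduction).** Let $\xi_1,\dots,\xi_n\in\mathbb R^{D'}$ have $L$ nonzero entries in total, and let $G=\sum_j\xi_j\xi_j^\top$. In time $O(n+L)+\operatorname{poly}(D',1/\varepsilon,1/\delta)$ one can compute weights $w\ge0$ such that, with probability at least $1-\delta$, at most $\operatorname{poly}(D',1/\varepsilon,1/\delta)$ of them are nonzero and
$$(1-\varepsilon)G\preceq\sum_jw_j\xi_j\xi_j^\top\preceq(1+\varepsilon)G.$$

**Lemma 4.8 (Error of rounding).** Let $w$ be the output of $\mathsf{Round}$, and let $E=\sum_j(w_j-1)A_jA_j^\top$.

(a) For every $r\times r$ matrix $H$, we have $\mathbb Ee^{\langle E,H\rangle}\le e^{5\sigma^2\|H\|_F^2}$. In particular, $\mathbb EE=0$.

(b) The support of $w$ has size at most $(D+\operatorname{tr}E)/\sigma$.

(c) For every $v\in\mathbb R^D$, we have $\sum_j\langle m_j,v\rangle^2=\|Rv\|^2$ and $\sum_j(w_j-1)\langle m_j,v\rangle^2=(Rv)^\top E(Rv)$.

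**Lemma 4.9 (Covering the query directions).** Let $\phi:\mathbb R^p\to\mathbb R^r$ have polynomial coordinates of degree at most $2$, and let $\mathcal V=\{\phi(\zeta)/\|\phi(\zeta)\|:\phi(\zeta)\ne0\}$. Then $\mathcal N(\mathcal V,\eta)\le(200/\eta)^{2p}$ for all $\eta\in(0,2]$.

The last bound depends on neither $r$ nor the coefficients of $\phi$. This is why no condition number enters Theorem 4.1.

*Proof of Theorem 4.1.* **Lines 1–2.** Each $\xi_B$ has dimension at most $2q(d+1)$. An observation occurs in the vector of its own block and of at most one later block. So there are at most $NT$ vectors, with $O(NTd)$ nonzero entries in total. These lines therefore take time $O(NTd)+\operatorname{poly}(q,d,1/\varepsilon,1/\delta)$.

Fix a block type and $\zeta\in\mathcal P$. By Definition 2.1, there are vectors $g_1(\zeta),g_2(\zeta),\dots$, one for each position in a block, such that every block $B$ of this type satisfies
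$$\sum_{(i,t)\in B}\psi_{it}(\zeta)=\sum_s\langle\xi_B,g_s(\zeta)\rangle^2.$$
Apply the guarantee of Lemma 4.7 in each direction $g_s(\zeta)$ and sum. With probability at least $1-\delta/2$, this shows that $w_0$ is an $\varepsilon/3$-coreset over $\mathcal P$ of size $\operatorname{poly}(q,d,1/\varepsilon,1/\delta)$. On this event, Line 3 takes time $\operatorname{poly}(q,d,1/\varepsilon,1/\delta)$.

**Line 3.** Fix one group and call its rescaled vectors $m_1,\dots,m_n$. We claim that, with probability at least $1-\delta/4$, the support of $w_1$ has size (1) and
$$\sum_jw_1(j)\langle m_j,a\otimes b\rangle^2\in\left(1\pm\tfrac\varepsilon3\right)\sum_j\langle m_j,a\otimes b\rangle^2 \tag{2}$$
for all $a=(1,-\rho)$ and $b=(-\beta,1)$. Since $D\le4qd$, the first and third cases follow from Theorem 4.3. Consider the second case.

For the size, apply Lemma 4.8(a) with $H=I/(10\sigma^2)$. Markov's inequality gives
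$$\Pr[\operatorname{tr}E>D]\le e^{-D/(20\sigma^2)}\le\delta/8.$$
Outside this event, Lemma 4.8(b) bounds the support by $2D/\sigma$, as required.

For the error, let $\phi(\beta,\rho)=R\big((1,-\rho)\otimes(-\beta,1)\big)$. This map has degree at most $2$ in $q+d$ variables. Let $\mathcal V$ be its set of directions, and put $X_v=v^\top Ev$ for $v\in\mathcal V\cup\{0\}$. By Lemma 4.8(c), statement (2) follows once $\sup_{v\in\mathcal V}|X_v|\le\varepsilon/3$. Parameters with $\phi=0$ make both sides of (2) zero.

On the unit ball, $\|vv^\top-v'v'^\top\|_F\le2\|v-v'\|$. By Lemma 4.8(a), Theorem 4.6 thus applies to $\mathcal V\cup\{0\}$ with $K=\sqrt{20}\,\sigma$. Using $X_0=0$ and Lemma 4.9, we obtain, with probability at least $1-\delta/8$,
$$\sup_{v\in\mathcal V}|X_v|\le O(\sigma)\left(\int_0^2\sqrt{1+2(q+d)\ln\tfrac{200}\eta}\,d\eta+\sqrt{\ln\tfrac{16}\delta}\right)=O\left(\sigma\sqrt{q+d+\ln\tfrac{16}\delta}\right).$$
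This is at most $\varepsilon/3$ when $c$ is small enough, which proves the claim.

**Combining the steps.** In the group $t=1$, multiply (2) by the common factor $1-\|\rho\|^2>0$. Then add the two groups. With probability at least $1-\delta$, the final cost lies between $(1-\varepsilon/3)^2\psi$ and $(1+\varepsilon/3)^2\psi$ on all of $\mathcal P$, and hence in $(1\pm\varepsilon)\psi$. ∎

### 4.4 Proof of Lemma 4.7: Reducing the input in linear time

We use a sparse sketch [7, 18], followed by a Gaussian estimate of the leverage scores in the spirit of [8]. Discard zero vectors. For the analysis, let $g_j=(G^+)^{1/2}\xi_j$ and $\tau_j=\|g_j\|^2$, so that $\sum_j\tau_j\le D'$.

**Sketching.** Give each vector an independent random sign and an independent uniform bucket among $H=\lceil32D'^2/\delta\rceil$ buckets. Let $\bar\xi_h$ be the signed sum in bucket $h$, and let $\tilde G=\sum_h\bar\xi_h\bar\xi_h^\top$. Products of signs over distinct pairs are uncorrelated, so
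$$\mathbb E\big\|(G^+)^{1/2}(\tilde G-G)(G^+)^{1/2}\big\|_F^2=\frac1H\sum_{j<j'}\|g_jg_{j'}^\top+g_{j'}g_j^\top\|_F^2\le\frac{2D'^2}H.$$
The range of $\tilde G$ lies in that of $G$. Hence $\frac12G\preceq\tilde G\preceq\frac32G$ except with probability $\delta/4$. Condition on this event. Then $\tilde\tau_j:=\xi_j^\top\tilde G^+\xi_j\in[\frac23\tau_j,2\tau_j]$.

**Sampling.** Draw a $3\times D'$ matrix $W$ with independent $N(0,\tilde G^+)$ rows. Compute all $s_j=\|W\xi_j\|^2$ in time $O(n+L)$. Each $s_j/\tilde\tau_j$ is chi-squared with three degrees of freedom, so $\mathbb Es_j=3\tilde\tau_j$ and $\mathbb E[1/s_j]=1/\tilde\tau_j$.

Let $K=6D'/(\delta\varepsilon^2)$ and $p_j=\min\{1,Ks_j\}$. Independently for each $j$, set $w_j=1/p_j$ with probability $p_j$, and $w_j=0$ otherwise. The expected support size is at most $6KD'$, and
$$\mathbb E\Big\|\sum_j(w_j-1)g_jg_j^\top\Big\|_F^2=\mathbb E\sum_j\tau_j^2\Big(\frac1{p_j}-1\Big)\le\sum_j\frac{\tau_j^2}{K\tilde\tau_j}\le\frac{3D'}{2K}=\frac{\delta\varepsilon^2}4.$$
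Apply Markov's inequality twice. Except with probability $\delta/2$, the support has size at most $24KD'/\delta$ and the Frobenius norm above is at most $\varepsilon$. The latter implies the spectral guarantee. ∎

### 4.5 Proof of Lemma 4.8: Bounding the rounding error

Indices handled in Step 2 contribute zero to $E$. For the others, $A_jA_j^\top/\tau_j$ has Frobenius norm $1$ and $w_j-1=(\chi_j-\chi_j^0)/(2p_j)$. Therefore
$$E=\frac\sigma2\sum_j(\chi_j-\chi_j^0)\frac{A_jA_j^\top}{\tau_j}.$$
Theorem 4.4 with $h=\sigma H/2$ gives the inequality in (a). By Jensen's inequality, $\langle\mathbb EE,H\rangle\le5\sigma^2\|H\|_F^2$ for all $H$, which forces $\mathbb EE=0$.

For (b), every index in the support has $w_j\tau_j\ge\sigma$, while $\sum_jw_j\tau_j=r+\operatorname{tr}E$.

Part (c) follows from $\langle m_j,v\rangle=\langle A_j,Rv\rangle$ and $\sum_jA_jA_j^\top=I$. ∎

### 4.6 Proof of Lemma 4.9: Bounding the covering numbers

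We adapt Dudley's random separation argument [9]. A maximal $\eta$-separated subset is a cover. So it suffices to bound the number $K$ of points of $\mathcal V$ with pairwise distances at least $\eta$. The bound is clear if $\ln K\le p$, so assume $\ln K>p$.

Let $L=\lceil2\pi\eta^{-1}\ln K\rceil$. Since $\eta\le2$, we have $p\le L\le9\eta^{-1}\ln K$. Any two of the $K$ points form an angle of at least $\eta$, so a random hyperplane through the origin separates them with probability at least $\eta/\pi$. Hence $L$ independent hyperplanes leave some pair unseparated with probability at most $\binom K2e^{-L\eta/\pi}<1$.

It follows that there are $g_1,\dots,g_L$ for which the polynomials $\langle g_s,\phi(\zeta)\rangle$ attain $K$ distinct sign vectors in $\{\pm1\}^L$. Put $x=K^{1/p}$. Theorem 4.5 gives
$$x\le\frac{8eL}p\le\frac{72e\ln x}\eta\le\frac{200\sqrt x}\eta .$$
Thus $x\le(200/\eta)^2$. ∎

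### 4.7 Proof of Theorem 4.2: Lower bound for GLSE

**The instance.** Let $q_0=\lceil q/2\rceil$ and $d_0=\lceil d/2\rceil$. Choose $2d_0\le d+1$ distinct standard basis vectors $e_j,e'_j$ of $\mathbb R^{d+1}$, indexed by $j\in\mathbb Z_{d_0}$. Let $s\in[q_0]$ and $g\in[d_0]$ be integers to be fixed later. Put $t_0=s+2$ and $T=t_0+q_0-1\le q+2$.

There is one individual $i=(j,h,c)$ for each $j\in\mathbb Z_{d_0}$, $h\in[s]$ and $c\in[g]$. Its only nonzero observations are
$$z_{i,t_0}=e_j,\qquad z_{i,t_0-h}=e'_{j+c}.$$
Since $z_{i1}=0$, we have $\psi_{it}=f_{it}$ for all $t$. With the convention $a_r=0$ for $r<0$,
$$f_{i,t_0+r}(a,b)=\big(a_r\langle b,e_j\rangle+a_{r+h}\langle b,e'_{j+c}\rangle\big)^2. \tag{3}$$
Here $r+h\le2q_0-1\le q$. Each of the chosen basis vectors is used by $sg$ individuals, so
$$\sum_{i,t}f_{it}(a,b)\le2sg\|a\|^2\|b\|^2. \tag{4}$$
Let $w$ be an $\varepsilon$-coreset over $\mathcal P_\lambda$ with support $S$, and set $\Delta(a,b)=\sum_{i,t}(w(i,t)-1)f_{it}(a,b)$.

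**Step 1: extending the guarantee to all $(a,b)$.** The function $\Delta$ is a quadratic form in each argument. By (4), homogeneity, and continuity in $b$,
$$|\Delta(a,b)|\le2\varepsilon sg\|a\|^2\|b\|^2$$
for all $b$ and all $a$ in the cone $\|(a_1,\dots,a_q)\|\le\sqrt{1-\lambda}\,|a_0|$.

Let $\mathbf 1_0,\dots,\mathbf 1_q$ be the standard basis of $\mathbb R^{q+1}$, and let $\theta=\sqrt{1-\lambda}/2$. For any unit vector $a$, both vectors $\mathbf 1_0\pm\theta a$ lie in the cone. Also,
$$2\theta^2\Delta(a,b)=\Delta(\mathbf 1_0+\theta a,b)+\Delta(\mathbf 1_0-\theta a,b)-2\Delta(\mathbf 1_0,b).$$
The right side has absolute value at most $(4+2\theta^2)\cdot2\varepsilon sg\|b\|^2$. Hence, for all $a$ and $b$,
$$|\Delta(a,b)|\le\Lambda\|a\|^2\|b\|^2,\qquad\Lambda:=\frac{18\varepsilon sg}{1-\lambda}. \tag{5}$$

**Step 2: isolating a matrix of weight errors.** For $r\in\{0,\dots,q_0-1\}$ and $j\in\mathbb Z_{d_0}$, define the $s\times g$ matrix
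$$U^{r,j}_{h,c}=w\big((j,h,c),\,t_0+r\big)-1.$$
Given unit vectors $\alpha\in\mathbb R^s$ and $\gamma\in\mathbb R^g$, let
$$a^\pm=\mathbf 1_r\pm\sum_h\alpha_h\mathbf 1_{r+h},\qquad b^\pm=e_j\pm\sum_c\gamma_ce'_{j+c}.$$
All four vectors have squared norm $2$.

Consider individual $(j',h,c)$ at time $t_0+r'$. By (3), its value at $(a,b^+)$ minus its value at $(a,b^-)$ is $4a_{r'}a_{r'+h}\gamma_c$ if $j'=j$, and zero otherwise. At $a=a^\pm$, the product $a_{r'}a_{r'+h}$ vanishes for $r'<r$, equals $\pm\alpha_h$ for $r'=r$, and does not depend on the sign for $r'>r$. Therefore
$$\Delta(a^+,b^+)-\Delta(a^+,b^-)-\Delta(a^-,b^+)+\Delta(a^-,b^-)=8\,\alpha^\top U^{r,j}\gamma.$$
Together with (5), this gives $\|U^{r,j}\|\le2\Lambda$.

**Step 3: counting omitted pairs.** Let $\varepsilon'=51\varepsilon/(1-\lambda)\le1$, and suppose that
$$\varepsilon'sg\le\sqrt{\max\{s,g\}}. \tag{6}$$
Then $\|U^{r,j}\|^2\le(36/51)^2\max\{s,g\}<\frac12\max\{s,g\}$. The rank is at most $\min\{s,g\}$, so $\|U^{r,j}\|_F^2<sg/2$. A pair outside $S$ gives an entry $-1$. Hence more than half of the pairs indexing $U^{r,j}$ lie in $S$. Different matrices involve disjoint pairs, so
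$$|S|\ge q_0d_0\,sg/2.$$

**Step 4: choosing $s$ and $g$.** Let $n_1=\max\{q_0,d_0\}$ and $n_2=\min\{q_0,d_0\}$. Define the positive integers
$$s_1=\min\{n_1,\lfloor\varepsilon'^{-2}\rfloor\},\qquad s_2=\min\{n_2,\lfloor(\varepsilon'\sqrt{s_1})^{-1}\rfloor\}.$$
Take $(s,g)=(s_1,s_2)$ if $q_0\ge d_0$, and $(s,g)=(s_2,s_1)$ otherwise. Since $\varepsilon's_1s_2\le\sqrt{s_1}$, condition (6) holds.

If $s_1<n_1$, then $s_1s_2\ge\varepsilon'^{-2}/2$. If $s_1=n_1$, then $s_1s_2\ge\min\{q_0d_0,\sqrt{n_1}/(2\varepsilon')\}$. Using $n_1\ge(q+d)/4$, we conclude that
$$|S|\ge\frac{q_0d_0}4\min\left\{\frac1{\varepsilon'^2},\ \frac{\sqrt{n_1}}{\varepsilon'},\ q_0d_0\right\}=\Omega\big(F(q,d,\varepsilon/(1-\lambda))\big).\qquad∎$$

**Remark 4.10 (Separation from spectral sparsification).** In this instance, each $m_{it}$ has at most two ones, and each coordinate of $\mathbb R^D$ is used by at most $sg$ of these vectors. So $G=\sum m_{it}m_{it}^\top$ has norm at most $2sg$. Suppose $w$ approximates $G$ spectrally within $1\pm\varepsilon$. All entries of $U^{r,j}$ appear in one row of $\sum(w(i,t)-1)m_{it}m_{it}^\top$, so $\|U^{r,j}\|_F\le2\varepsilon sg$. The counting in Step 3 then applies whenever $sg\le1/(8\varepsilon^2)$. Thus spectral approximation of the stacked data needs $\Omega(\min\{qd/\varepsilon^2,q^2d^2\})$ pairs in the worst case.

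## 5 Coresets for GLSE$_k$

Let $Z_i\in\mathbb R^{T\times(d+1)}$ have rows $z_{it}$. Let $u_i$ and $\ell_i$ be the largest and smallest eigenvalues of $Z_i^\top Z_i$. As in [13], we charge $O(Td^2)$ time for computing them.

**Definition 5.1 ($M$-bounded dataset [13]).** A dataset is $M$-bounded if $0<u_i\le M\ell_i$ for every $i$.

Let $J$ be the $T\times T$ lower shift matrix, and define
$$P_\rho=\operatorname{diag}\big(\sqrt{1-\|\rho\|^2},1,\dots,1\big)\Big(I-\sum_{j=1}^q\rho_jJ^j\Big).$$
Then $\psi_i=\|P_\rho Z_ib\|^2$, and $\|P_\rho\|^2\le(1+\|\rho\|_1)^2\le2(q+1)$. For $\mu\in(0,1]$, let
$$\mathcal Q_\mu=\{(\beta,\rho)\in\mathcal P:P_\rho^\top P_\rho\succeq\mu I\}.$$

**Theorem 5.2 (Coresets for GLSE$_k$).** Given an $M$-bounded dataset, integers $q,k\ge1$, $\mu\in(0,1]$ and $\varepsilon\in(0,1)$, Algorithm 2 outputs with probability at least $0.9$ an $\varepsilon$-coreset for GLSE$_k$ over $\mathcal Q_\mu^k$ of size
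$$O\left(\varepsilon^{-3}\mu^{-1}Mk\,q^2d(q+d)\sqrt{\log(2k)}\,\log\frac{2Mqd}{\mu\varepsilon}\right).$$
Its running time is $O(NTd^2)+T\cdot\operatorname{poly}(M,k,q,d,1/\mu,1/\varepsilon)$.

> **Algorithm 2: Coreset construction for GLSE$_k$.**
>
> 1. Let $\kappa=2(q+1)M/\mu$ and $\sigma=\varepsilon/(56\sqrt{\ln(2k)})$. Let $\Gamma=\lceil C\varepsilon^{-2}\kappa k(q+d)\ln(\kappa D/\varepsilon)\rceil$, for a large absolute constant $C$.
> 2. Draw $\Gamma$ individuals independently with probabilities $\pi_i=u_i/\sum_{i'}u_{i'}$. Let $n_i$ be the number of times $i$ is drawn.
> 3. Independently for each drawn $i$, apply Theorem 4.3(b) to $m_{i2},\dots,m_{iT}$. Scale the surviving vectors by the square roots of their weights, and apply $\mathsf{Round}$ with parameter $\sigma/n_i$. Let $w^{(i)}(t)$ be the product of the two weights, and let $w^{(i)}(1)=1$.
> 4. Output $w(i,t)=\frac{n_i}{\Gamma\pi_i}w^{(i)}(t)$.

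The proof of [13, Lemma 4.4] uses the inclusion $\mathcal P_\lambda\subseteq\mathcal Q_\lambda$. It is deduced there from the smallest eigenvalue of the triangular matrix $P_\rho$, but the relevant quantity is its smallest singular value. The following inclusions do hold.

- If $q(1-\lambda)<1$, then $\mathcal P_\lambda\subseteq\mathcal Q_\mu$ for $\mu=\lambda(1-\sqrt{q(1-\lambda)})^2$. This follows from the factorization of $P_\rho$ and $\|\rho\|_1\le\sqrt q\,\|\rho\|$.
- If $q=1$, then Gershgorin's theorem gives $P_\rho^\top P_\rho\succeq(1-|\rho|)^2I$, so $\mathcal P_\lambda\subseteq\mathcal Q_{\lambda^2/4}$. Our size is then $\tilde O(\varepsilon^{-3}\lambda^{-2}Mkd^2)$, compared with $\tilde O(\varepsilon^{-4}\lambda^{-2}Mk^2d^6)$ in [13].

For GLSE, Theorem 4.1 recovers the size bound of [13] without any such inclusion. For GLSE$_k$, the next result shows that [13, Theorem 5.2] does not hold in the remaining range of $\lambda$.

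**Theorem 5.3 (Size lower bound for GLSE$_k$).** Let $q(1-\lambda)\ge1$, $d=1$ and $k=2$. For every $N$ there are a $T$ and a $1$-bounded dataset for which every $0.5$-coreset for GLSE$_k$ over $\mathcal P_\lambda^k$ has size at least $(N-2)/4$.

### 5.1 Proof overview

For the upper bound, we do not require each selected individual to be approximated at all parameters. At a fixed query, an individual is evaluated at only $k$ parameters, and Lemma 4.8 handles these with $O(D\sqrt{\log(2k)}/\varepsilon)$ pairs. Errors of different individuals are independent, so their weighted average is concentrated enough for a union bound over a net.

For the lower bound, $\mathcal P_\lambda$ contains a vector $\rho$ whose entries sum to $1$. The matrix $P_\rho$ almost annihilates slowly varying sequences. Well-conditioned data can then reproduce the exponentially separated scales used in [13, Theorem 5.4].

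### 5.2 Proof of Theorem 5.2: Upper bound for GLSE$_k$

We prove the guarantee for a larger family of queries. A cluster is now a pair $(b,\rho)$ with arbitrary $b\in\mathbb R^{d+1}\setminus\{0\}$ and $P_\rho^\top P_\rho\succeq\mu I$. Costs are given by the formulas of Definition 2.1. With $c_i=\mu u_i/M$ and $\bar c=\sum_ic_i$, we have $\pi_i=c_i/\bar c$ and
$$c_i\|b\|^2\le\psi_i(b,\rho)\le\kappa c_i\|b\|^2. \tag{7}$$

**Step 1: reduction to bounded queries.** Let $\mathcal K$ be the set of $k$-tuples with $\min_l\|b^{(l)}\|=1$ and $\max_l\|b^{(l)}\|^2\le\kappa$. We show that it suffices to prove the guarantee on $\mathcal K$.

Given any query $\zeta$, scale all $b^{(l)}$ by a common factor so that the least norm is $1$. This does not change the relative error. Call a cluster *large* if $\|b^{(l)}\|^2>\kappa$. Form $\zeta^-\in\mathcal K$ by shrinking each large $b^{(l)}$ to squared norm $\kappa$. Form $\zeta^+\in\mathcal K$ by replacing each large cluster with a copy of a cluster of norm $1$.

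By (7), $\Psi(\zeta^-)=\Psi(\zeta)=\Psi(\zeta^+)$. Since the weights are nonnegative, $\Psi_S(\zeta^-)\le\Psi_S(\zeta)\le\Psi_S(\zeta^+)$. So the guarantee at $\zeta^\pm$ implies the guarantee at $\zeta$.

**Step 2: a fixed query.** Fix $\zeta\in\mathcal K$. By (7), $c_i\le\Psi_i(\zeta)\le\kappa c_i$. Hence $\Psi(\zeta)\ge\bar c$ and
$$\gamma_i:=\frac{\Psi_i(\zeta)}{\kappa\pi_i\Psi(\zeta)}\in[0,1].$$
The quantity $\sum_in_i\gamma_i$ is a sum of $\Gamma$ independent variables in $[0,1]$, and its mean is $\Gamma/\kappa$. By the Chernoff bound,
$$\frac\kappa\Gamma\sum_in_i\gamma_i\in1\pm\frac\varepsilon4 \tag{8}$$
except with probability $2e^{-\varepsilon^2\Gamma/(48\kappa)}$. Condition on a draw satisfying (8). In the rest of this step, sums range over drawn individuals.

Define $\eta_{il}$ by $\sum_tw^{(i)}(t)\psi_{it}(\zeta^{(l)})=(1+\eta_{il})\psi_i(\zeta^{(l)})$. The term $t=1$ and the Carathéodory step are exact. So Lemma 4.8(a) and (c) give $\mathbb Ee^{\theta\eta_{il}}\le e^{5\theta^2\sigma^2/n_i^2}$ for all $\theta\in\mathbb R$.

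The minimum over $l$ has relative error at most $\max_l|\eta_{il}|$. Writing $W_i=(n_i/\sigma)\max_l|\eta_{il}|$, we obtain
$$\left|\frac{\Psi_S(\zeta)}{\Psi(\zeta)}-\frac\kappa\Gamma\sum_in_i\gamma_i\right|\le\frac{\kappa\sigma}\Gamma\sum_i\gamma_iW_i. \tag{9}$$

Take $\theta=\sqrt{\ln(2k)}$. Then $\mathbb Ee^{\theta W_i}\le2ke^{5\theta^2}=e^{6\theta^2}$. Since $\gamma_i\le1$, Jensen's inequality gives $\mathbb Ee^{\theta\gamma_iW_i}\le e^{6\theta^2\gamma_i}$. The $W_i$ are independent, and $\sum_i\gamma_i\le2\Gamma/\kappa$ by (8). Thus
$$\Pr\Big[\sum_i\gamma_iW_i>14\theta\Gamma/\kappa\Big]\le e^{-2\theta^2\Gamma/\kappa}\le e^{-\Gamma/\kappa}.$$
Outside this event, the right side of (9) is at most $14\theta\sigma=\varepsilon/4$. Altogether,
$$\Pr\left[|\Psi_S(\zeta)-\Psi(\zeta)|>\tfrac\varepsilon2\Psi(\zeta)\right]\le3e^{-\varepsilon^2\Gamma/(48\kappa)}. \tag{10}$$

**Step 3: all queries.** On the convex set $\{\|b\|^2\le\kappa,\ \|\rho\|\le1\}$, the gradient of $\psi_{it}$ has norm at most $2\sqrt{2\kappa(\kappa+2)}\,\|m_{it}\|^2$ for $t\ge2$. For $t=1$ it has norm at most $(2\kappa+2\sqrt\kappa)\|m_{i1}\|^2$. Since $\kappa\ge4$, both bounds are at most $4\kappa\|m_{it}\|^2$.

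Since $\mathbb EE=0$ in Lemma 4.8 and $\mathbb En_i=\Gamma\pi_i$,
$$\mathbb E\sum_{i,t}w(i,t)\|m_{it}\|^2=\sum_{i,t}\|m_{it}\|^2\le D\sum_iu_i\le D\kappa\bar c.$$
Measure the distance between queries by the largest Euclidean distance between corresponding clusters. On $\mathcal K$, the function $\Psi$ is then $4\kappa^2D\bar c$-Lipschitz. By Markov's inequality, $\Psi_S$ is $200\kappa^2D\bar c$-Lipschitz with probability at least $0.98$.

Take a net inside $\mathcal K$ of radius $r_0=\varepsilon/(420\kappa^2D)$. By volume comparison, it can be chosen with $\exp(O(k(q+d)\ln(\kappa D/\varepsilon)))$ points. For large $C$, (10) and a union bound show that, with probability at least $0.98$, all net points have relative error at most $\varepsilon/2$. On these two events, every $\zeta\in\mathcal K$ satisfies
$$|\Psi_S(\zeta)-\Psi(\zeta)|\le\tfrac\varepsilon2\Psi(\zeta)+206\kappa^2D\bar c\,r_0\le\varepsilon\Psi(\zeta).$$

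**Step 4: size and time.** Given the draw, Lemma 4.8 bounds the expected size by $\sum_{i:n_i\ge1}(1+Dn_i/\sigma)\le\Gamma(1+D/\sigma)$. With probability at least $0.98$, the size is at most $50$ times this, which is the stated bound. The total failure probability is at most $0.06$.

Computing the $u_i$ takes time $O(NTd^2)$, and the draw takes time $O(N+\Gamma)$. Line 3 takes time $T\cdot\operatorname{poly}(D)$ for each of at most $\Gamma$ individuals. ∎

### 5.3 Proof of Theorem 5.3: Lower bound for GLSE$_k$

**The instance.** Let $K=100$, $T=16qK^{2N}$, and $\rho^\star=(1/q,\dots,1/q)$. Then $\|\rho^\star\|^2=1/q\le1-\lambda$. Write $P=P_{\rho^\star}$, and let $\nu_1\le\dots\le\nu_T$ be the eigenvalues of $P^\top P$.

Suppose a unit vector $v$ is constant on each half of $[T]$. Then $Pv$ has at most $2q$ nonzero entries, each of absolute value at most $2\sqrt{2/T}$. Such vectors span a plane, so the min–max theorem gives $\nu_2\le16q/T=K^{-2N}$. The last column of $P$ has norm $1$, so $\nu_T\ge1$.

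Let $v_0$ be a unit eigenvector for $\nu_1$. By the intermediate value theorem, for each $i\in[N]$ there is a unit vector $v_i\perp v_0$ with $\|Pv_i\|^2=K^{-2i}$. Give individual $i$ the feature sequence $K^{i/2}v_i$ and the outcome sequence $K^{i/2}v_0$. Then $Z_i^\top Z_i=K^iI$, so the dataset is $1$-bounded.

**The queries.** For $\beta\in\mathbb R$, use the two clusters $(0,0)$ and $(\beta,\rho^\star)$, and regard costs as functions of $\beta$. Since $v_0^\top P^\top Pv_i=0$,
$$\Psi_i(\beta)=\min\{K^i,\ K^i\nu_1+\beta^2K^{-i}\}.$$
For $j\in[N]$, this gives $\Psi_j(K^j)=K^j$ and $\Psi_i(K^j)\le2K^{j-|i-j|}$ for all $i$. Hence $K^j\le\Psi(K^j)\le\frac43K^j$, and any $0.5$-coreset satisfies
$$K^j/2\le\Psi_S(K^j)\le2K^j. \tag{11}$$

**Counting breakpoints.** An individual in the coreset contributes the minimum of a nonnegative constant and a sum of squares of affine functions of $\beta$. The difference of these two functions changes sign at most twice. Call the points where it does so *breakpoints*. There are at most $2|S|$ breakpoints in total.

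Let $2\le j\le N-1$, and suppose that $(K^{j-1},K^{j+1})$ contains no breakpoint. On the closure of this interval, $\Psi_S$ is a sum of squares of affine functions, so $\sqrt{\Psi_S}$ is convex. The point $K^j$ is a convex combination of the endpoints with weight $1/(K+1)$ on $K^{j+1}$. By (11),
$$\sqrt{K^j/2}\le\sqrt{2K^{j-1}}+\frac{\sqrt{2K^{j+1}}}K=2\sqrt{2K^{j-1}}.$$
This says $K\le16$, a contradiction. So each such interval contains a breakpoint. The intervals with even $j$ are disjoint, and there are at least $(N-2)/2$ of them. Therefore $|S|\ge(N-2)/4$. ∎

## 6 Conclusion, limitations, and future work

We have determined the optimal coreset size for GLSE, up to constant factors, jointly in $q$, $d$ and $\varepsilon$. As $\varepsilon$ decreases, the size grows first quadratically in $1/\varepsilon$, then linearly, and finally stays at $\Theta(q^2d^2)$. The same rounding procedure gives smaller coresets for GLSE$_k$.

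Our optimality result counts individual-time pairs, as Definition 3.1 does. Each pair uses up to $q+1$ observations, and we do not determine how many of these can be shared. We also do not claim tightness as $\lambda\to1$, or for Theorem 5.2. The running times assume exact arithmetic and contain additive polynomial terms that we have not optimized. We have not evaluated the algorithms experimentally.

A natural next question is whether the factor $\varepsilon^{-3}$ for GLSE$_k$ is necessary when $q$ and $d$ are large.
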